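\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dK}{\mathsf{d}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{assum}{A\hspace{-4pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Rate of Normal Approximation for the Self-Balancing Walk and the Limit Law of Kernel Thinning}
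\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear statistics of the signs produced by the self-balancing walk, the randomization scheme behind online covariate balancing and kernel thinning. We show that their asymptotic variance is the cumulative loss of online least squares run backwards through the data, and we characterize when they are asymptotically normal. For a constant stepsize we prove a Berry--Esseen bound of optimal order, with no logarithmic factor, for an arbitrary sequence of bounded vectors in a Hilbert space. As applications, we obtain confidence intervals for online experiments and the limit law of the integration error of repeated kernel halving.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS} assigns signs to a stream of vectors so that their signed sum stays small. It assigns the treatments in online covariate-balancing experiments \cite{ADMR}, and it selects the points in kernel thinning \cite{DM,GKT,LRT}. In both applications the error of the final estimate is a linear statistic of the signs. The available guarantees for this error are sub-Gaussian upper bounds. They do not identify its variance, and they do not say whether it is approximately normal, which is what a standard confidence interval requires. To our knowledge both questions have remained open. We answer them here.

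Let $x_1,\ldots,x_n$ be vectors in a Hilbert space $\cH$, and let $\alpha_1,\ldots,\alpha_n$ be positive stepsizes. Starting from $w_0=0$, the walk computes
\begin{equation}
\label{eq:walk}
m_t=-\alpha_t\ip{x_t}{w_{t-1}},\qquad z_t=\sign(U_t+m_t),\qquad w_t=w_{t-1}+z_tx_t,
\end{equation}
where the $U_t$ are independent and uniform on $[-1,1]$. Thus $z_t$ has conditional mean $m_t$ as long as $|m_t|\le1$. We call the event $|m_t|>1$ an \emph{overflow}. Implementations differ in what they do after an overflow, and we allow any rule that continues to output signs. Given scores $y\in\R^n$, we want the law of
\[
\ip{y}{z}=\sum_{t=1}^n y_tz_t .
\]
In an experiment, $x_t$ is the covariate vector of unit $t$ and $y_t$ is the average of its two potential outcomes. No model relating $y_t$ to $x_t$ is assumed.

The answer is expressed through online least-squares regression of $y_t$ on $x_t$, run \emph{backwards in time}. Set $\beta_n=0$ and, for $t=n,\ldots,1$,
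\begin{equation}
\label{eq:backward}
r_t=y_t-\ip{x_t}{\beta_t},\qquad \beta_{t-1}=\beta_t+\alpha_tr_tx_t .
\end{equation}
Suppose that $\norm{x_t}\le1$ and that the stepsize is a constant $\alpha$ with $1/\alpha\ge1/2+2\log(2n)$. Our main result is that
\begin{equation}
\label{eq:main_intro}
\sup_{c\in\R}\bigl|\PP(\ip yz\le\sigma c)-\Phi(c)\bigr|\lesssim\frac{\norm r_\infty}{\norm r},
\qquad\text{where}\quad (1-\alpha)\norm r^2\le\sigma^2\le\norm r^2 .
\end{equation}
This is the classical bound for independent signs, with the scores replaced by the residuals \eqref{eq:backward}. The constant does not depend on the dimension or on the geometry of the vectors. We also show that when $N$ i.i.d.\ points are thinned to $\sqrt N$ points by repeated kernel halving, the integration error multiplied by $\sqrt{N/\log N}$ has an explicit normal limit.

\textbf{Notations.} We write $\norm\cdot$ for the Hilbert, Euclidean and operator norms, $\norm\cdot_\infty$ for the largest absolute coordinate, and $\norm\cdot_{\mathrm F}$ for the Frobenius norm. The operator $x\otimes x$ maps $u$ to $\ip xu x$. The standard normal distribution function is $\Phi$, and $\Rightarrow$ is convergence in law. We set $\cF_t=\sigma(U_1,\ldots,U_t)$. The symbol $\lesssim$ hides an absolute constant.

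\section{Literature review}
\label{sec:review}
The analysis in \cite{ALS} shows that $w_t$ is sub-Gaussian outside an event of small probability. Dwivedi and Mackey \cite{DM} extend this to Hilbert spaces and variable stepsizes and build kernel thinning on it. The resulting error bound for a single integrand has order $\sqrt{\log N/N}$ \cite{GKT}, and a simpler stepsize rule is given in \cite{LRT}. These are all upper bounds. Limit laws are known for other randomized quadratures, such as scrambled nets \cite{Loh} and determinantal processes \cite{BH}, but we know of none for kernel thinning.

In experimental design, Harshaw et al.\ \cite{HSSZ} bound the variance under the Gram--Schmidt walk by the loss of a ridge regression. Central limit theorems for that design are proved in \cite{HSSZ,CDG} under regularity conditions on the covariates. The Gram--Schmidt walk needs all covariates in advance. Arbour et al.\ \cite{ADMR} propose \eqref{eq:walk} as its online replacement and prove concentration and ridge-type bounds that carry an extra logarithmic factor. Limit theorems for other covariate-adaptive procedures, see e.g.\ \cite{MLZH,FM}, treat randomly sampled covariates of fixed dimension. The closest precedent for our approach is due to Smythe and Wei \cite{SW}. For an urn design without covariates, they rewrite a linear statistic as a martingale with modified scores. Recursion \eqref{eq:backward} produces such scores for the self-balancing walk.

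A martingale representation does not by itself give \eqref{eq:main_intro}. For martingales with bounded increments the optimal general rate is $n^{-1/2}\log n$ even when the total conditional variance is deterministic \cite{Bolthausen}, and a power of $n$ can be lost when it is random \cite{Mourrat}, as it is here. Berry--Esseen bounds for stochastic approximation, see e.g.\ \cite{SZ,CQZ}, concern finite-dimensional iterates driven by independent or Markovian data. Our proof combines the smoothing argument of \cite{Bolthausen} with a perturbed test function in the sense of \cite{KY}. The perturbation is built from forecasts of the remaining variance and skewness.

\section{Normal approximation for the self-balancing walk}
\label{sec:main}
We work under the following conditions.

\begin{assum}
\label{A:fixed}
The vectors $x_t$, the stepsizes $\alpha_t$ and the scores $y\ne0$ are deterministic, and $\cH$ is real and separable.
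\end{assum}

\begin{assum}
\label{A:steps}
The stepsizes have the form $\alpha_t=\alpha/(a_tB_t)$, where $\alpha\in(0,1)$, $a_t>0$, $\norm{x_t}\le a_t\le B_t$, and $B_1\le\dots\le B_n$.
\end{assum}

For the Berry--Esseen bound we use the special case $a_t=B_t=1$.

\begin{assum}
\label{A:const}
For all $t$, $\norm{x_t}\le1$ and $\alpha_t=\alpha$, where $1/\alpha\ge1/2+2\log(2n)$.
\end{assum}

\begin{remark}
Random inputs that are independent of the $U_t$ satisfy A\ref{A:fixed} after conditioning. Assumption A\ref{A:const} holds whenever $1/\alpha\ge2\log(2n/\delta)$ with $\delta\le3/4$, which includes the tuning of \cite{ALS}. Assumption A\ref{A:steps} also covers the kernel halving rule of \cite{LRT}, namely $a_t=\norm{x_t}$ and $B_t=\max_{s\le t}\norm{x_s}$. A zero vector is signed by a fair coin whatever its stepsize, so for such vectors we take any admissible $a_t=B_t>0$.
\end{remark}

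\subsection{Martingale representation}
Following \cite{DM}, we compare the algorithm with an \emph{ideal walk}. It uses the same variables $U_t$ and the update $w_t=w_{t-1}+\bar z_tx_t$, where $\bar z_t=\sign(U_t+m_t)$ if $|m_t|\le1$ and $\bar z_t=m_t$ otherwise. From now on $w_t$ and $m_t$ refer to the ideal walk. We have $z=\bar z$ unless there is an overflow.

The innovations $\eta_t=\bar z_t-m_t$ are martingale differences with conditional variance $(1-m_t^2)_+$. Given $\cF_{t-1}$, the variable $\eta_t$ lies in an interval of length $2$. Hoeffding's lemma therefore gives
\begin{equation}
\label{eq:subg}
\E[e^{c\eta_t}\mid\cF_{t-1}]\le e^{c^2/2},\qquad c\in\R .
\end{equation}
Put $\lambda=1/\alpha-1/2$.

\begin{lemma}
\label{lem:A}
Assume A\ref{A:fixed} and A\ref{A:steps}. Then $m=-A\eta$ for a deterministic strictly lower triangular matrix $A$ whose rows have squared norm at most $1/(2\lambda)\le\alpha$. For $c>0$ and $u\in\cH$,
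\[
\PP(m_t^2>c)\le2e^{-\lambda c},\qquad \PP(z\ne\bar z)\le2ne^{-\lambda},\qquad \E\ip u{w_t}^2\le B_t^2\norm u^2/\alpha .
\]
Under A\ref{A:const}, the columns of $A$ obey the same bound as the rows, $\norm{\Id-A}\le2$, and $\norm A\le3$.
\end{lemma}

\begin{proposition}
\label{prop:rep}
Assume A\ref{A:fixed} and A\ref{A:steps}. Then $r=(\Id-A)^\top y$ and $\ip y{\bar z}=\sum_tr_t\eta_t$. Hence
\begin{equation}
\label{eq:sigma}
\sigma^2:=\Var\ip y{\bar z}=\sum_{t=1}^nr_t^2\,\E(1-m_t^2)_+\in\bigl[(1-\alpha)\norm r^2,\ \norm r^2\bigr].
\end{equation}
Under A\ref{A:const}, moreover,
\begin{equation}
\label{eq:ridge}
\norm r^2\le\min_{u\in\cH}\Bigl\{\frac1{1-\alpha}\sum_{t=1}^n(y_t-\ip{x_t}u)^2+\frac{\norm u^2}\alpha\Bigr\}.
\end{equation}
\end{proposition}

Inequality \eqref{eq:ridge} is a classical loss bound for online gradient descent, see \cite{CLW}. Its right-hand side is exactly the variance bound of the offline design \cite{HSSZ} with robustness parameter $1-\alpha$. The next statement characterizes asymptotic normality.

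\begin{proposition}
\label{prop:iff}
Assume A\ref{A:fixed} and A\ref{A:steps}, and let $\xi_t=\sign(U_t)$. Then
\begin{equation}
\label{eq:coupling}
\E\bigl(\ip y{\bar z}-\ip r\xi\bigr)^2\le2\sqrt\alpha\,\norm r^2 .
\end{equation}
Along any sequence of instances with $ne^{-1/\alpha}\to0$, we have $\ip yz/\norm r\Rightarrow\cN(0,1)$ if and only if $\norm r_\infty/\norm r\to0$.
\end{proposition}

These three statements are proved in Appendix~\ref{app:decomp}.

\subsection{Berry--Esseen bound for a constant stepsize}
For the usual tuning $\alpha\asymp1/\log n$, the relative error in \eqref{eq:coupling} decays only logarithmically. The normal approximation can be much more accurate than this coupling.

\begin{theorem}
\label{th:BE}
Assume A\ref{A:fixed} and A\ref{A:const}, and let $\sigma$ be given by \eqref{eq:sigma}. There is an absolute constant $C$ such that
\[
\sup_{c\in\R}\bigl|\PP(\ip yz\le\sigma c)-\Phi(c)\bigr|\le C\,\frac{\norm r_\infty}{\norm r}.
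\]
\end{theorem}

\begin{proof}
Rescale so that $\norm r=1$, and put $\rho=\norm r_\infty\ge n^{-1/2}$. The claim is trivial for bounded $n$, so we may assume $\alpha\le1/32$. Let $S_t=\sum_{u\le t}r_u\eta_u$. Since $\PP(z\ne\bar z)\le1/(2n)$, it suffices to bound
\[
\dK=\sup_c|\PP(S_n\le c)-\Phi(c/\sigma)| .
\]
We smooth at the scale $\varepsilon=K\rho$, where $K$ is a large absolute constant chosen at the end. Hidden constants will not depend on $K$. We may assume $\varepsilon\le1$.

\emph{Step 1: the test function.} Define deterministic weights backwards in time by
\begin{equation}
\label{eq:weights}
q_t=\sum_{s>t}A_{st}^2p_s,\qquad p_t=r_t^2-q_t,\qquad e_t=r_t^2+\frac1{2\alpha}\sum_{s>t}A_{st}^2e_s,\qquad V_t=\varepsilon^2+\sum_{s>t}e_s .
\end{equation}
For $t<s$ let $m_{s|t}=\E[m_s\mid\cF_t]=-\sum_{u\le t}A_{su}\eta_u$. Set
\begin{equation}
\label{eq:ell}
\zeta_t=\sum_{s>t}p_sA_{st}m_{s|t-1},\qquad \ell_t=\zeta_t+(q_t-r_t^2/3)\,m_t .
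\end{equation}
Both are linear in $\eta_1,\ldots,\eta_{t-1}$. Thus $\ell=Q\eta$ for a deterministic strictly lower triangular matrix $Q$. We write $\ell_{s|t}=\E[\ell_s\mid\cF_t]$ and $g=Q^\top r$. Our forecasts of the remaining variance and skewness are
\begin{equation}
\label{eq:forecasts}
\tau_t=\varepsilon^2+\sum_{s>t}p_s(1-m_{s|t}^2),\qquad R_t=\sum_{s>t}r_s(1-m_{s|t}^2)\,\ell_{s|t} .
\end{equation}
Since $m_{s|t}=m_{s|t-1}-A_{st}\eta_t$,
\begin{equation}
\label{eq:dtau}
\tau_t-\tau_{t-1}=-p_t(1-m_t^2)+2\zeta_t\eta_t-q_t\eta_t^2 .
\end{equation}
If $|m_t|\le1$, the conditional mean of \eqref{eq:dtau} is $-r_t^2(1-m_t^2)$, which cancels the conditional variance of $S_t-S_{t-1}$. This is the reason for the choice of $p_t$. Fix $c\in\R$ and define
\[
h_0(S,\tau)=\Phi\Bigl(\frac{c-S}{\sqrt\tau}\Bigr),\qquad h_k=\partial_S^kh_0,\qquad F_t=h_0(S_t,\tau_t)+R_t\,h_3(S_t,\tau_t).
\]

\emph{Step 2: the drift.} For a large absolute constant $C_1$, call a time $t<n$ \emph{regular} if, for all $s>t$,
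\begin{equation}
\label{eq:regular}
\begin{gathered}
m_{s|t}^2\le3/4,\qquad |\ell_{s|t}|\le C_1\rho\sqrt{e_s},\qquad |\zeta_{t+1}|\le C_1\rho\sqrt{e_{t+1}},\\
\sum_{u>t}e_um_{u|t}^2\le C_1\bigl(\alpha V_t+\rho^2/\alpha\bigr).
\end{gathered}
\end{equation}
Time $0$ is regular. Let $\nu$ be the first time that is not regular, with $\nu=n$ if there is none. Lemma~\ref{lem:regular} gives $\PP(\nu<n)\lesssim\rho$. Lemma~\ref{lem:step} shows that on the event $\{\nu\ge t\}\in\cF_{t-1}$ we have $\tau_t>0$, $|F_t|\lesssim1$, and
\begin{equation}
\label{eq:drift}
\bigl|\E[F_t-F_{t-1}\mid\cF_{t-1}]\bigr|\lesssim\omega_t\Bigl(\frac{\rho^2e_t}{V_{t-1}^2}+\frac{\alpha\rho e_t}{V_{t-1}^{3/2}}+\frac{\sqrt{e_t}\,|g_t|}{V_{t-1}^2}\Bigr),
\qquad \omega_t=\exp\Bigl(-\frac{(c-S_{t-1})^2}{16V_{t-1}}\Bigr).
\end{equation}

To bound $\E\omega_t$, let $I$ be an interval of length $\sqrt{V_{t-1}}$. As $\E[(S_n-S_{t-1})^2\mid\cF_{t-1}]\le V_{t-1}$, Chebyshev's inequality yields
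\[
\tfrac34\,\PP(S_{t-1}\in I)\le\PP\bigl(\operatorname{dist}(S_n,I)\le2\sqrt{V_{t-1}}\bigr)\lesssim\sqrt{V_{t-1}}+\dK .
\]
Covering $\R$ by such intervals gives $\E\omega_t\lesssim\sqrt{V_{t-1}}\,(1+\dK/\varepsilon)$. We now sum \eqref{eq:drift} over $t$ and use \eqref{eq:sums} from Lemma~\ref{lem:coef}:
\begin{equation}
\label{eq:telescoped}
|\E F_\nu-F_0|\lesssim\Bigl(1+\frac\dK\varepsilon\Bigr)\sum_{t=1}^n\Bigl(\frac{\rho^2e_t}{V_{t-1}^{3/2}}+\frac{\alpha\rho e_t}{V_{t-1}}+\frac{\sqrt{e_t}\,|g_t|}{V_{t-1}^{3/2}}\Bigr)\lesssim\rho\Bigl(1+\frac\dK\varepsilon\Bigr).
\end{equation}

\emph{Step 3: the endpoints.} On $\{\nu=n\}$ we have $F_\nu=h_0(S_n,\varepsilon^2)$. Hence, with an independent standard normal variable $G$,
\[
|\E F_\nu-\PP(S_n+\varepsilon G\le c)|\lesssim\PP(\nu<n)\lesssim\rho .
\]
At time $0$, $R_0=0$ and $F_0=\Phi(c/\sqrt{\tau_0})$. Taking expectations in \eqref{eq:dtau} and summing, we get
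\[
\tau_0=\varepsilon^2+\sigma^2-\sum_tp_t\,\E(m_t^2-1)_+ .
\]
The last sum is $O(n^{-2})$ by Lemma~\ref{lem:A} and \eqref{eq:weight_bounds}, so $|F_0-\Phi(c/\sigma)|\lesssim\varepsilon$.

Finally, we use the smoothing inequality \cite[Lemma~1]{Bolthausen}. If $X$ and $Y$ are independent, the Kolmogorov distance from $X$ to $\cN(0,1)$ is at most twice that from $X+Y$ to $\cN(0,1)$, plus an absolute constant times $(\E Y^2)^{1/2}$. With $X=S_n/\sigma$ and $Y=\varepsilon G/\sigma$, this and \eqref{eq:telescoped} give
\[
\dK\le C_2\bigl(\rho+\dK/K+K\rho\bigr),
\]
where $C_2$ does not depend on $K$. Choosing $K\ge2C_2$ completes the proof.
\end{proof}

\paragraph{Discussion.} The order in Theorem~\ref{th:BE} cannot be improved. If $y$ has integer entries and $\sigma\ge1$, then $\ip yz$ puts no mass on $(0,1)$, so the distance is at least a constant times $1/\sigma$. This matches the theorem for every sequence of vectors for which the residuals are bounded.

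The residuals are easy to control. Write $y_t=\ip{x_t}u+\chi_t$ for any $u\in\cH$. The residuals of the first term are at most $\norm u$ in absolute value, by \eqref{eq:realizable} below. Those of the second are $\chi-A^\top\chi$. The column bound in Lemma~\ref{lem:A} then gives
\[
\norm r_\infty\le\norm u+\norm\chi_\infty+\sqrt\alpha\,\norm\chi .
\]
With $u=0$ we see that bounded scores with $\sigma^2\ge cn$, for a fixed $c>0$, always satisfy the central limit theorem. Nothing is required of the covariates beyond $\norm{x_t}\le1$.

Suppose next that $\norm u$ is bounded, and that the $\chi_t\in[-1,1]$ are independent and centered, with variances bounded away from zero. By Hoeffding's inequality, $\norm{A^\top\chi}_\infty\le1$ with probability at least $1-1/(2n)$. Since $r_t-\chi_t$ depends only on $\chi_{t+1},\ldots,\chi_n$, Hoeffding's lemma applied backwards in time gives $\E\exp\{(\norm\chi^2-\norm r^2)/2\}\le1$. So $\norm r^2\ge\norm\chi^2-2\log n$ with probability at least $1-1/n$. With probability tending to one, Theorem~\ref{th:BE} then gives the rate $n^{-1/2}$ conditionally on the scores, in any dimension and for every stepsize allowed by A\ref{A:const}.

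\section{Applications}
\subsection{Confidence intervals for online experiments}
Unit $t$ has covariates $x_t$, receives the treatment $z_t$, and reveals the outcome $Y_t=y_t+z_t\theta_t/2$. The numbers $y_t$ and the individual effects $\theta_t$ are fixed and unknown. The Horvitz--Thompson estimator of the average effect $\bar\theta=n^{-1}\sum_t\theta_t$ is
\[
\hat\theta=\frac2n\sum_{t=1}^nz_tY_t=\bar\theta+\frac2n\ip yz .
\]
Let $\hat r$ be the residuals \eqref{eq:backward} of the observable scores $Y_t-z_t\hat\theta/2$. Computing them takes one backward pass through the data.

\begin{corollary}
\label{cor:CI}
Assume A\ref{A:fixed} and A\ref{A:const}. Let $\gamma\in(0,1)$, $c_\gamma=\Phi^{-1}(1-\gamma/2)$ and $D=\max_t|\theta_t-\bar\theta|$. Then
\[
\PP\Bigl(|\hat\theta-\bar\theta|\le\frac{2c_\gamma\norm{\hat r}}n\Bigr)\ge1-\gamma-C_\gamma\,\frac{\norm r_\infty+D}{\norm r},
\]
where $C_\gamma$ depends only on $\gamma$. If $D=0$ and $\norm r_\infty/\norm r\to0$, the coverage tends to $1-\gamma$.
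\end{corollary}

The proof is given in Appendix~\ref{app:applications}.

\subsection{Limit law of kernel thinning}
Let $k$ be a kernel with reproducing kernel Hilbert space $\cH$. The halving stage of kernel thinning reduces a list $X^{(0)}=(X_1,\ldots,X_N)$ to $\nout=N/2^J$ points in $J$ rounds. Round $j$ runs the walk, with fresh randomness, on the $n_j=N/2^j$ vectors
\[
x_t=k(X^{(j-1)}_{2t-1},\cdot)-k(X^{(j-1)}_{2t},\cdot).
\]
It sets $X^{(j)}_t=X^{(j-1)}_{2t-1}$ if $z_t=1$, and $X^{(j)}_t=X^{(j-1)}_{2t}$ otherwise. The stepsizes are as in A\ref{A:steps}, with $\alpha=\alpha^{(j)}$ given by
\[
1/\alpha^{(j)}=1/2+\log(2n_j/\delta),
\]
so each round overflows with probability at most $\delta$. Let $P_j$ be the empirical measure of $X^{(j)}$.

\begin{assum}
\label{A:KT}
The points $X_i$ are i.i.d.\ with law $P$. The kernel is bounded and measurable, and $\cH$ is separable. The vector $x=k(X_1,\cdot)-k(X_2,\cdot)$ has $b:=\operatorname{ess\,sup}\norm x>0$. As $N\to\infty$, we have $J\to\infty$, $J\delta\to0$, and $J+\log(1/\delta)=O(\log\nout)$.
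\end{assum}

We consider two stepsize rules. For the rule of \cite{LRT}, where $a_t=\norm{x_t}$ and $B_t=\max_{s\le t}\norm{x_s}$, put $a(x)=\norm x$. For the constant rule $a_t=B_t=b$, put $a(x)=b$. With the convention $0/0=0$, define
\[
\Gamma=\E[x\otimes x],\qquad \Psi=\E\Bigl[\frac{x\otimes x}{a(x)\,b}\Bigr],\qquad v(f)=\int_0^\infty\ip{e^{-s\Psi}f}{\Gamma e^{-s\Psi}f}\,ds .
\]
Let $\Pi$ be the orthogonal projection onto $(\ker\Gamma)^\perp=(\ker\Psi)^\perp$. Since $\Gamma\preceq b^2\Psi$, we have $v(f)\le b^2\norm{\Pi f}^2/2$, with equality for the constant rule. Since $\ip f{\Gamma f}=2\Var f(X_1)$, we have $v(f)>0$ unless $f$ is $P$-almost surely constant.

\begin{theorem}
\label{th:KT}
Assume A\ref{A:KT}. For either stepsize rule and every $f\in\cH$,
\[
\nout\sqrt{\alpha^{(J)}}\,\bigl(P_Jf-P_0f\bigr)\Rightarrow\cN\bigl(0,v(f)/3\bigr).
\]
In particular, if $\nout=\sqrt N$ and $\log(1/\delta)=o(\log N)$, then
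\[
\sqrt{N/\log N}\,\bigl(P_Jf-Pf\bigr)\Rightarrow\cN\bigl(0,v(f)/6\bigr).
\]
\end{theorem}

\begin{proof}
Let $Z_j=\ip f{w_{n_j}}$, where $w$ is the ideal walk on the input of round $j$. If that round does not overflow, then $P_jf-P_{j-1}f=Z_j/(2n_j)$. So, with probability at least $1-J\delta$,
\begin{equation}
\label{eq:rounds}
\nout(P_Jf-P_0f)=\sum_{i=0}^{J-1}2^{-i-1}Z_{J-i}.
\end{equation}
We have $\alpha^{(J)}/\alpha^{(J-i)}=1+\alpha^{(J)}i\log2$, so Lemma~\ref{lem:A} gives $\alpha^{(J)}\E Z_{J-i}^2\le(1+i)b^2\norm f^2$. After multiplication by $\sqrt{\alpha^{(J)}}$, the terms of \eqref{eq:rounds} with $i>i_0$ therefore have a sum that tends to zero in $L^2$ as $i_0\to\infty$, uniformly in $N$.

Fix $i$, and let $r$ be the residuals of the scores $\ip{x_t}f$ in round $J-i$. Then $\norm r_\infty\le b\norm f$ by \eqref{eq:realizable}, and Lemma~\ref{lem:LLN} gives $\alpha^{(J)}\norm r^2\to v(f)$ in probability. By \eqref{eq:coupling}, the characteristic function of $\sqrt{\alpha^{(J)}}Z_{J-i}$, conditionally on the data and the earlier rounds, equals
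\[
\prod_t\cos\bigl(s\sqrt{\alpha^{(J)}}\,r_t\bigr)+o(1),
\]
which tends to $e^{-s^2v(f)/2}$ in probability. By successive conditioning, the variables $\sqrt{\alpha^{(J)}}Z_{J-i}$, $0\le i\le i_0$, converge jointly to independent $\cN(0,v(f))$ variables. The first claim follows from $\sum_{i\ge0}4^{-i-1}=1/3$. For the second, note that $\alpha^{(J)}\log N\to2$ and $P_0f-Pf=O_{\PP}(N^{-1/2})$.
\end{proof}

Thus the order $\sqrt{\log N/N}$ in the upper bound of \cite{GKT} is exact for repeated halving. It is attained by every $f\in\cH$ that is not almost surely constant, however smooth.

\section{Conclusion}
We have reduced the law of a linear statistic of the self-balancing walk to the residuals of one backward pass of online least squares. This gives its asymptotic variance, a necessary and sufficient condition for normality, and a dimension-free Berry--Esseen bound of optimal order. Two limitations remain. Theorem~\ref{th:BE} requires a constant stepsize. Theorem~\ref{th:KT} has no rate, assumes independent inputs, and does not cover the greedy refinement that follows the halving stage in \cite{DM}. Extending it to Markov chain inputs would give error bars for compressed MCMC output.

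\begin{thebibliography}{99}
\bibitem{ALS} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.
\bibitem{ADMR} D.~Arbour, D.~Dimmery, T.~Mai, and A.~Rao. Online balanced experimental design. In \emph{ICML}, 2022.
\bibitem{BH} R.~Bardenet and A.~Hardy. Monte Carlo with determinantal point processes. \emph{Ann. Appl. Probab.}, 30, 2020.
\bibitem{Bolthausen} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.}, 10, 1982.
\bibitem{CQZ} Z.~Cai, Y.~Qin, and Z.~Zhang. Berry--Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538, 2026.
\bibitem{LRT} A.~M. Carrell, A.~Gong, A.~Shetty, R.~Dwivedi, and L.~Mackey. Low-rank thinning. In \emph{ICML}, 2025.
\bibitem{CLW} N.~Cesa-Bianchi, P.~M. Long, and M.~K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Trans. Neural Networks}, 7, 1996.
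\bibitem{CDG} S.~Chatterjee, P.~S. Dey, and S.~Goswami. Central limit theorem for Gram--Schmidt random walk design. arXiv preprint, 2023.
\bibitem{GKT} R.~Dwivedi and L.~Mackey. Generalized kernel thinning. In \emph{ICLR}, 2022.
\bibitem{DM} R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{FM} H.~Fang and W.~Ma. CBARA: Covariate-balanced-and-adjusted response-adaptive randomization. arXiv:2604.25565, 2026.
\bibitem{GK} I.~C. Gohberg and M.~G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.
\bibitem{HSSZ} C.~Harshaw, F.~S\"avje, D.~A. Spielman, and P.~Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.}, 119, 2024.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17, 2012.
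\bibitem{KY} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{Loh} W.-L. Loh. On the asymptotic distribution of scrambled net quadrature. \emph{Ann. Statist.}, 31, 2003.
\bibitem{MLZH} W.~Ma, P.~Li, L.-X. Zhang, and F.~Hu. A new and unified family of covariate adaptive randomization procedures and their properties. \emph{J. Amer. Statist. Assoc.}, 119, 2024.
\bibitem{Mourrat} J.-C. Mourrat. On the rate of convergence in the martingale central limit theorem. \emph{Bernoulli}, 19, 2013.
\bibitem{SZ} Q.-M. Shao and Z.-S. Zhang. Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli}, 28, 2022.
\bibitem{SW} R.~T. Smythe and L.~J. Wei. Significance tests with restricted randomization design. \emph{Biometrika}, 70, 1983.
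\end{thebibliography}

\appendix
\section{Technical decompositions for the walk}
\label{app:decomp}
Let $T_t=\Id-\alpha_tx_t\otimes x_t$. Under A\ref{A:steps} we have $\alpha_t\norm{x_t}^2\le\alpha$, and hence
\begin{equation}
\label{eq:energy}
\norm{T_tu}^2\le\norm u^2-(2-\alpha)\alpha_t\ip{x_t}u^2,\qquad u\in\cH .
\end{equation}
The ideal walk satisfies $w_t=T_tw_{t-1}+\eta_tx_t$, so
\[
\ip u{w_t}=\sum_{s\le t}\eta_s\ip{x_s}{T_{s+1}\cdots T_tu}.
\]
For $s\le t$ we have $\alpha_s\ge\alpha/B_t^2$. Telescoping \eqref{eq:energy} therefore gives the following bound, which is essentially the sub-Gaussian estimate of \cite{DM}:
\begin{equation}
\label{eq:coefsum}
\sum_{s\le t}\ip{x_s}{T_{s+1}\cdots T_tu}^2\le\frac{B_t^2\norm u^2}{\alpha(2-\alpha)} .
\end{equation}
If $y_t=\ip{x_t}f$ for some $f\in\cH$, then \eqref{eq:backward} reads $f-\beta_{t-1}=T_t(f-\beta_t)$. In that case
\begin{equation}
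\label{eq:realizable}
r_t=\ip{x_t}{T_{t+1}\cdots T_nf},\qquad |r_t|\le\norm{x_t}\norm f .
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:A}.}
The expansion of $w_{t-1}$ gives $m=-A\eta$ with $A_{ts}=\alpha_t\ip{x_s}{T_{s+1}\cdots T_{t-1}x_t}$ for $s<t$. Since $\alpha_t\norm{x_t}\le\alpha/B_t$, \eqref{eq:coefsum} bounds each squared row norm by $\alpha/(2-\alpha)=1/(2\lambda)$. It also gives the bound on $\E\ip u{w_t}^2$. The tail bound follows from \eqref{eq:subg}, and a union bound over $t$ controls the overflows.

Now assume A\ref{A:const}. Writing $A_{ts}=\alpha\ip{x_t}{T_{t-1}\cdots T_{s+1}x_s}$ and telescoping \eqref{eq:energy} forwards in $t$ gives the column bound. Let $W$ be the Gram matrix of the $x_t$, and let $L$ be its strictly lower triangular part. Then $\bar z=\eta-\alpha L\bar z$, that is, $\Id-A=(\Id+\alpha L)^{-1}$. Moreover,
\begin{equation}
\label{eq:gram}
(\Id+\alpha L)^\top(\Id+\alpha L)\succeq\Id+\alpha(L+L^\top)\succeq(1-\alpha)\Id+\alpha W .
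\end{equation}
As $\alpha\le3/4$, this yields $\norm{\Id-A}\le2$, and so $\norm A\le3$. \qed

\paragraph{Proof of Proposition~\ref{prop:rep}.}
Let $\Lambda=\diag(\alpha_t)$. As above, $\Id-A=(\Id+\Lambda L)^{-1}$ and $\bar z=(\Id-A)\eta$. Since $\beta_t=\sum_{s>t}\alpha_sr_sx_s$, recursion \eqref{eq:backward} says that $(\Id+\Lambda L)^\top r=y$. This proves the representation, and \eqref{eq:sigma} follows from $\E m_t^2\le\alpha$. Under A\ref{A:const}, inverting \eqref{eq:gram} gives $\norm r^2\le y^\top((1-\alpha)\Id+\alpha W)^{-1}y$. The last expression is the value of the ridge problem in \eqref{eq:ridge}. \qed

\paragraph{Proof of Proposition~\ref{prop:iff}.}
The variables $\eta_t-\xi_t$ are martingale differences. If $|m_t|\le1$, their conditional variance is at most $4\PP(\bar z_t\ne\xi_t\mid\cF_{t-1})=2|m_t|$. Otherwise it equals $1\le2|m_t|$. Since $\E|m_t|\le\sqrt\alpha$, we obtain \eqref{eq:coupling}.

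If $ne^{-1/\alpha}\to0$, then $\alpha\to0$ and $\PP(z\ne\bar z)\to0$. So $\ip yz/\norm r$ and $\ip r\xi/\norm r$ have the same limit laws. The condition $\norm r_\infty/\norm r\to0$ is sufficient by Lindeberg's theorem. Conversely, the sums $\ip r\xi/\norm r$ are uniformly sub-Gaussian. If they converge to $\cN(0,1)$, their fourth moments $3-2\sum_tr_t^4/\norm r^4$ tend to $3$, which forces the condition. \qed

\section{Proofs for the Berry--Esseen bound}
\label{app:BE}
We keep the notation and the reductions from the proof of Theorem~\ref{th:BE}.

\begin{lemma}
\label{lem:coef}
The weights \eqref{eq:weights} satisfy
\begin{equation}
\label{eq:weight_bounds}
\max(r_t^2,|p_t|)\le e_t\le2\rho^2,\qquad |q_t|\le\sum_{s>t}A_{st}^2e_s\le2\alpha e_t,\qquad \sum_{s>t}e_s\le2\sum_{s>t}r_s^2 .
\end{equation}
The coefficient vector of $\zeta_t$, the $t$-th row of $Q$ and the $t$-th column of $Q$ all have norm $\lesssim\rho\sqrt{\alpha e_t}$. Finally,
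\begin{equation}
\label{eq:sums}
\sum_t\frac{e_t}{V_{t-1}^{3/2}}\le\frac2\varepsilon,\qquad \sum_t\frac{e_t}{V_{t-1}}\le\frac1\alpha,\qquad \sum_t\frac{\sqrt{e_t}\,|g_t|}{V_{t-1}^{3/2}}\lesssim\rho .
\end{equation}
\end{lemma}

\begin{proof}
The first two groups of inequalities in \eqref{eq:weight_bounds} follow by backward induction from $\sum_sA_{st}^2\le\alpha\le1/2$. Summing the definition of $e_s$ over $s>t$ and using the row bound gives $\sum_{s>t}e_s\le\sum_{s>t}r_s^2+\frac12\sum_{s>t}e_s$, which is the third.

Put $M=A^\top\diag(p)A$ and $M'=\diag(q_t-r_t^2/3)A$, and let $M_<$ be the strictly lower triangular part of $M$. By \eqref{eq:ell}, $\zeta=-M_<\eta$ and $Q=-M_<-M'$. Note that $|q_t-r_t^2/3|\le e_t$ and
\[
\sum_se_s^2A_{st}^2\le4\alpha\rho^2e_t .
\]
As $\norm A\le3$, the $t$-th columns of $M$ and $M'$ have norm $\lesssim\rho\sqrt{\alpha e_t}$. The matrix $M$ is symmetric, and the $t$-th row of $M'$ has norm at most $e_t\sqrt\alpha$. This proves the bounds on the rows and columns.

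The first sum in \eqref{eq:sums} is at most $\int_{\varepsilon^2}^\infty V^{-3/2}dV$. The second is at most $\log(V_0/V_n)\le\log(3n)\le1/\alpha$.

For the third we need an operator norm bound for $Q_t$, the principal submatrix of $Q$ on the indices $t,\ldots,n$. We use the Schatten-$4$ case of Macaev's inequality for triangular matrices, see \cite{GK}, whose proof is short. Write $Q_t=X+\mathrm iY$ with $X,Y$ Hermitian, and let $\norm\cdot_4$ be the Schatten-$4$ norm. Since $Q_t$ is nilpotent,
\[
0=\operatorname{Re}\tr Q_t^4=\tr X^4+\tr Y^4-4\tr X^2Y^2-2\tr XYXY .
\]
H\"older's inequality gives $\norm Y_4^2\le6\norm X_4^2$. Therefore $\norm{Q_t}^2\lesssim\norm X_4^2\le\norm X\,\norm X_{\mathrm F}$. Now $M_<+M_<^\top$ is $M$ with its diagonal removed, and $\norm M+\norm{M'}\lesssim\rho^2$. Hence $\norm X\lesssim\rho^2$. The row bounds give $\norm X_{\mathrm F}\lesssim\rho\sqrt{V_{t-1}}$. It follows that
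\[
\sum_{u\ge t}g_u^2\le\norm{Q_t}^2\sum_{s\ge t}r_s^2\lesssim\rho^3V_{t-1}^{3/2}.
\]
By the Cauchy--Schwarz inequality, the indices with $V_{t-1}\in[V,2V)$ contribute $\lesssim V^{-3/2}V^{1/2}\rho^{3/2}V^{3/4}=\rho^{3/2}V^{-1/4}$ to the third sum. Summing over $V=2^k\varepsilon^2$, $k\ge0$, gives $\lesssim\rho^{3/2}\varepsilon^{-1/2}\le\rho$.
\end{proof}

\begin{lemma}
\label{lem:regular}
If $C_1$ is a sufficiently large absolute constant, then $\PP(\nu<n)\lesssim n^{-1/2}$.
\end{lemma}

\begin{proof}
For fixed $s$, the process $t\mapsto m_{s|t}$ is a martingale. By \eqref{eq:subg}, Doob's maximal inequality and Lemma~\ref{lem:A},
\[
\PP\bigl(\max_{t<s}m_{s|t}^2>3/4\bigr)\le2e^{-3\lambda/4}\le2(2n)^{-3/2}.
\]
The union over $s$ has probability at most $(2n)^{-1/2}$. By Lemma~\ref{lem:coef} and \eqref{eq:subg}, each condition on $\ell_{s|t}$ or $\zeta_{t+1}$ in \eqref{eq:regular} fails with probability at most $2e^{-2/\alpha}\le n^{-4}$ when $C_1$ is large.

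For the last condition we use a consequence of \cite[Theorem~2.1]{HKZ}. If $\E e^{\ip a\eta}\le e^{\norm a^2/2}$ for all $a\in\R^n$, then for every matrix $H$ and every $c>0$,
\[
\PP\bigl(\norm{H\eta}^2>2\norm H_{\mathrm F}^2+3c\norm H^2\bigr)\le e^{-c}.
\]
Take $H=(\sqrt{e_s}A_{su})_{s>t,\,u\le t}$, acting on the first $t$ coordinates, and $c=2/\alpha$. Then $\norm H_{\mathrm F}^2\le\alpha V_t$ and $\norm H^2\le18\rho^2$, so this condition also fails with probability at most $n^{-4}$. A union bound finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:step}
Let $K$ be larger than an absolute constant. If time $t-1$ is regular, then $\tau_t>0$, $|F_t|\lesssim1$, and \eqref{eq:drift} holds.
\end{lemma}

\begin{proof}
Write $V=V_{t-1}\ge K^2\rho^2$. Let $\Delta$ denote the increment from time $t-1$ to time $t$, and let $\E'$ be the expectation given $\cF_{t-1}$. Then $|\eta_t|\le2$ and
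\[
\E'\eta_t=0,\qquad \E'\eta_t^2=1-m_t^2,\qquad \E'\eta_t^3=-2m_t(1-m_t^2).
\]

\emph{Size of the variables.} By \eqref{eq:regular} and \eqref{eq:weight_bounds},
\[
V\ge\tau_{t-1}\ge\varepsilon^2+\Bigl(\frac14-4\alpha\Bigr)\sum_{s\ge t}r_s^2\ge\frac V{16},\qquad |R_{t-1}|\lesssim\rho V .
\]
Also $|\Delta S|\lesssim\sqrt{e_t}$, and \eqref{eq:dtau} gives $|\Delta\tau|\lesssim\rho\sqrt{e_t}\lesssim\rho^2$. For large $K$, both $(S_{t-1},\tau_{t-1})$ and $(S_t,\tau_t)$ therefore lie in the rectangle $|S-S_{t-1}|\le\sqrt V$, $V/32\le\tau\le2V$. For $1\le k\le7$ we have $|h_k(S,\tau)|\lesssim\tau^{-k/2}e^{-(c-S)^2/(4\tau)}$, so on this rectangle
\begin{equation}
\label{eq:hk}
|h_k|\lesssim V^{-k/2}\omega_t .
\end{equation}

\emph{Increment of $h_k$.} Below, $h_k$ without arguments is evaluated at $(S_{t-1},\tau_{t-1})$. We expand first in $\tau$, using $\partial_\tau h_k=h_{k+2}/2$, and then in $S$. For $k\in\{0,3\}$ this gives
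\[
\Delta h_k=\Delta S\,h_{k+1}+\frac{(\Delta S)^2+\Delta\tau}2\,h_{k+2}+\Bigl(\frac{(\Delta S)^3}6+\frac{\Delta S\,\Delta\tau}2\Bigr)h_{k+3}+O\Bigl(\frac{(\Delta S)^4+(\Delta\tau)^2}{V^{(k+4)/2}}\,\omega_t\Bigr).
\]
The first two coefficients have conditional mean zero. By \eqref{eq:dtau} and \eqref{eq:ell}, the third has conditional mean
\[
\kappa_t:=r_t(1-m_t^2)\bigl(\zeta_t+q_tm_t-r_t^2m_t/3\bigr)=r_t(1-m_t^2)\ell_t,\qquad |\kappa_t|\lesssim\rho e_t .
\]
Since $(\Delta S)^4+(\Delta\tau)^2\lesssim\rho^2e_t$ and $\rho\le\sqrt V$, we conclude that
\begin{equation}
\label{eq:dh}
|\E'\Delta h_0-\kappa_th_3|\lesssim\frac{\rho^2e_t}{V^2}\,\omega_t,\qquad
|\E'\Delta h_3|\lesssim\frac{\rho e_t}{V^3}\,\omega_t,\qquad
|\Delta h_3|\lesssim\frac{\sqrt{e_t}}{V^2}\,\omega_t .
\end{equation}

\emph{Increment of $R$.} The term $s=t$ of $R_{t-1}$ is exactly $\kappa_t$. For $s>t$ abbreviate $\tilde m_s=m_{s|t-1}$ and $\tilde\ell_s=\ell_{s|t-1}$. Substituting $m_{s|t}=\tilde m_s-A_{st}\eta_t$ and $\ell_{s|t}=\tilde\ell_s+Q_{st}\eta_t$ in \eqref{eq:forecasts} gives
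\begin{equation}
\label{eq:dR}
\Delta R=-\kappa_t+(g_t+g_t')\eta_t+g_t'',
\end{equation}
where
\[
g_t'=\sum_{s>t}r_s\tilde m_s\bigl(2A_{st}\tilde\ell_s-\tilde m_sQ_{st}\bigr),\qquad
g_t''=\eta_t^2\sum_{s>t}r_s\bigl(2\tilde m_sA_{st}Q_{st}-A_{st}^2\tilde\ell_s-\eta_tA_{st}^2Q_{st}\bigr).
\]
Here $g_t'$ is $\cF_{t-1}$-measurable. The Cauchy--Schwarz inequality, \eqref{eq:regular} and Lemma~\ref{lem:coef} yield
\begin{align*}
|g_t'|&\lesssim\bigl(\alpha V+\rho^2/\alpha\bigr)^{1/2}\rho\sqrt{\alpha e_t}\le\rho\sqrt{e_t}\,\bigl(\alpha\sqrt V+\rho\bigr),\\
|g_t''|&\lesssim\sum_{s>t}\sqrt{e_s}\,|A_{st}Q_{st}|+\rho\sum_{s>t}A_{st}^2e_s\lesssim\alpha\rho e_t .
\end{align*}
In the same way $|g_t|\lesssim\sqrt V\rho\sqrt{e_t}\le\rho V$. Hence $|R_t|\lesssim\rho V$, and \eqref{eq:hk} gives $|F_t|\lesssim1$.

\emph{Increment of $F$.} We have
\[
\Delta F=(\Delta h_0+h_3\,\Delta R)+R_{t-1}\,\Delta h_3+\Delta R\,\Delta h_3 .
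\]
In the first bracket the terms $\kappa_th_3$ from \eqref{eq:dh} and \eqref{eq:dR} cancel, so its conditional mean is $\lesssim(\rho^2e_tV^{-2}+\alpha\rho e_tV^{-3/2})\omega_t$ in absolute value. The second term contributes $\lesssim\rho^2e_tV^{-2}\omega_t$. The third is bounded by a constant times
\[
\bigl(\rho e_t+|g_t|+\alpha\rho\sqrt{e_tV}+\rho^2\sqrt{e_t}\bigr)\sqrt{e_t}\,V^{-2}\omega_t .
\]
Adding the three bounds and using $e_t\le2\rho^2$ gives \eqref{eq:drift}.
\end{proof}

\section{Proofs for the applications}
\label{app:applications}

\paragraph{Proof of Corollary~\ref{cor:CI}.}
Let $S=\ip yz$. The observable scores are $y_t+z_t(\theta_t-\bar\theta)/2-z_tS/n$, and $\hat r$ is their image under $(\Id-A)^\top$. Put $u=(\Id-A)r/\norm r$ and $u_t'=u_t(\theta_t-\bar\theta)/2$, so that $\norm u\le2$ and $\norm{u'}\le D$. Then
\[
\norm{\hat r}\ge\frac{\ip{\hat r}r}{\norm r}=\norm r+\ip{u'}z-\frac Sn\ip uz\ge\norm r+\ip{u'}z-\frac{2|S|}{\sqrt n}.
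\]
The interval misses $\bar\theta$ when $|S|>c_\gamma\norm{\hat r}$. With $c'=c_\gamma/(1+2c_\gamma/\sqrt n)$, this implies
\[
\ip{\pm y-c'u'}z>c'\norm r
\]
for one of the two signs. The scores $\pm y-c'u'$ are deterministic, and their residuals are within Euclidean distance $2c_\gamma D$ of $\pm r$. We may assume $2c_\gamma D\le\norm r/2$, as the claim is otherwise trivial. By Theorem~\ref{th:BE} and \eqref{eq:sigma}, each of the two events has probability at most
\[
1-\Phi\Bigl(\frac{c'\norm r}{\norm r+2c_\gamma D}\Bigr)+2C\,\frac{\norm r_\infty+2c_\gamma D}{\norm r}.
\]
Since $n^{-1/2}\le\norm r_\infty/\norm r$, the first claim follows. If $D=0$, then $\norm{\hat r-r}\le2|S|/\sqrt n$, and the second claim follows from Proposition~\ref{prop:iff} and Slutsky's lemma. \qed

\medskip
The input of a late round of kernel thinning is not independent, because it has been selected by all the earlier rounds. The next two lemmas show that any four of its points are nevertheless nearly independent.

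\begin{lemma}
\label{lem:decor}
Assume A\ref{A:fixed} and A\ref{A:steps}. Let $G=G'\sign(\bar z_s)$, where $G'$ is $\cF_{s-1}$-measurable and $|G'|\le1$. Put $\gamma_t=\E[Gm_t]$ for $t>s$. Then $|\gamma_t|\le3\alpha$ and $\sum_{t>s}\norm{x_t}\gamma_t^2\le9\alpha B_s$.
\end{lemma}

\begin{proof}
Let $\mu_t=\E[Gw_t]$. We have $|\E[\sign(\bar z_s)\mid\cF_{s-1}]|\le|m_s|$ and $\E|\bar z_s|\le2$. For a unit vector $u$, Lemma~\ref{lem:A} and the Cauchy--Schwarz inequality give
\[
|\ip u{\mu_s}|\le\E|m_s\ip u{w_{s-1}}|+2\norm{x_s}\le3B_s .
\]
For $t>s$ we have $\mu_t=T_t\mu_{t-1}$ and $\gamma_t=-\alpha_t\ip{x_t}{\mu_{t-1}}$. The first claim follows from $\alpha_t\norm{x_t}\le\alpha/B_s$. Telescoping \eqref{eq:energy} gives $\sum_{t>s}\gamma_t^2/\alpha_t\le9B_s^2$, and $1/\alpha_t\ge\norm{x_t}B_s/\alpha$ gives the second claim.
\end{proof}

\begin{lemma}
\label{lem:four}
Assume A\ref{A:KT}. Let $\pi_j$ be the largest total variation distance between $P^{\otimes4}$ and the law of the entries of $X^{(j)}$ at four distinct positions. Then $\max_{j\le J}\pi_j\to0$.
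\end{lemma}

\begin{proof}
Write $\alpha=\alpha^{(J)}=\max_l\alpha^{(l)}$. By A\ref{A:KT}, $\alpha\to0$ and $\alpha J=O(1)$. Almost surely $B_t\le b$ in every round. Fix $\epsilon>0$ and put $\varphi(\epsilon)=\PP(0<\norm x<\epsilon)$.

Fix four positions in $X^{(j)}$. For $l\le j$, each of them corresponds to a block of $2^{j-l}$ consecutive positions in $X^{(l)}$, and the four blocks are disjoint. Draw $t_1<\dots<t_4$ uniformly from these blocks, independently of each other and of everything else. Let $\mathsf L_l$ be the law of $(X^{(l)}_{t_i})_{i\le4}$. Then $\mathsf L_0=P^{\otimes4}$, and $\mathsf L_j$ is the law we want to control.

Replacing the signs $z_{t_1},\ldots,z_{t_4}$ of round $l$ by independent fair signs turns $\mathsf L_l$ into $\mathsf L_{l-1}$. By the Fourier expansion on $\{-1,1\}^4$,
\[
\operatorname{TV}(\mathsf L_l,\mathsf L_{l-1})\le\sum_{\emptyset\ne I\subseteq\{1,\ldots,4\}}\E\Bigl|\E\Bigl[\prod_{i\in I}z_{t_i}\Bigm|X^{(l-1)},t_1,\ldots,t_4\Bigr]\Bigr| .
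\]
Fix $I$, let $t$ be the largest position in the product, and let $G$ be the product of $\sign(\bar z_{t_i})$ over the other positions. We replace $z$ by $\sign(\bar z)$, and then $\sign(\bar z_t)$ by $m_t$. This changes the inner expectation by at most $2\delta+\E(|m_t|-1)_+\lesssim\delta$, by Lemma~\ref{lem:A}. What remains is $\gamma_t=\E[Gm_t]$, which vanishes if $|I|=1$ or $x_t=0$.

For $|I|\ge2$ we average $|\gamma_t|$ over the block of $t$. We use the second bound of Lemma~\ref{lem:decor} and the Cauchy--Schwarz inequality where $\norm{x_t}\ge\epsilon$, and the first bound elsewhere. Since $\PP(0<\norm{x_t}<\epsilon)\le\varphi(\epsilon)+\pi_{l-1}$, we obtain
\[
\operatorname{TV}(\mathsf L_l,\mathsf L_{l-1})\lesssim\delta+\Bigl(\frac{\alpha b}{\epsilon\,2^{j-l}}\Bigr)^{1/2}+\alpha\bigl(\varphi(\epsilon)+\pi_{l-1}\bigr).
\]
Summing over $l\le j$ gives $\pi_j\lesssim J\delta+\sqrt{\alpha b/\epsilon}+\alpha J\varphi(\epsilon)+\alpha\sum_{l<j}\pi_l$. By Gr\"onwall's inequality, $\limsup_N\max_j\pi_j\le C'\varphi(\epsilon)$ with $C'$ independent of $\epsilon$. Finally, $\varphi(\epsilon)\to0$ as $\epsilon\to0$.
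\end{proof}

\begin{lemma}
\label{lem:LLN}
Assume A\ref{A:KT}, and fix $i\ge0$ and $f\in\cH$. The residuals $r$ of the scores $\ip{x_t}f$ in round $J-i$ satisfy $\alpha^{(J)}\norm r^2\to v(f)$ in probability.
\end{lemma}

\begin{proof}
Write $n=n_{J-i}$ and $\alpha=\alpha^{(J-i)}$. Then $\alpha/\alpha^{(J)}\to1$ and $\alpha n\to\infty$. Almost surely every $x_t$ lies in the range of $\Pi$, so we may assume $f=\Pi f$.

Let $H$ be a bounded measurable map from $\{u\in\cH:\norm u\le b\}$ to a separable Hilbert space, and let $I$ be a set of indices with $|I|\to\infty$. Expanding the square and applying Lemma~\ref{lem:four} to the off-diagonal terms gives
\begin{equation}
\label{eq:LLN}
\E\Bigl\Vert\frac1{|I|}\sum_{t\in I}H(x_t)-\E H(x)\Bigr\Vert^2\to0 .
\end{equation}
With $H(u)=\mathbf 1\{\norm u>b-\epsilon\}$ and $I=\{t\le n/2\}$, this shows that $\min_{t>n/2}B_t\to b$ in probability.

Fix $s_0>0$ and let $k_0=\lfloor s_0/\alpha\rfloor$, which is eventually less than $n/2$. Put $\Gamma_k=x_{n-k}\otimes x_{n-k}$ and $\Psi_k=(\alpha_{n-k}/\alpha)\Gamma_k$, so that $\norm{\Psi_k}\le1$. We apply \eqref{eq:LLN} in the Hilbert--Schmidt norm on a finite grid of values of $\alpha k$. As the summands are bounded, refining the grid gives
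\begin{equation}
\label{eq:partial}
\max_{k\le k_0}\Bigl\{\Bigl\Vert\alpha\sum_{l<k}(\Psi_l-\Psi)\Bigr\Vert+\Bigl\Vert\alpha\sum_{l<k}(\Gamma_l-\Gamma)\Bigr\Vert\Bigr\}\to0\quad\text{in probability.}
\end{equation}

Let $u_0=f$ and $u_{k+1}=(\Id-\alpha\Psi_k)u_k$. By \eqref{eq:realizable}, $r_{n-k}^2=\ip{u_k}{\Gamma_ku_k}$. With $f_s=e^{-s\Psi}f$ we have, for $k\le k_0$,
\[
u_k-f_{\alpha k}=-\alpha\sum_{l<k}\Psi_l(u_l-f_{\alpha l})-\alpha\sum_{l<k}(\Psi_l-\Psi)f_{\alpha l}+O(\alpha s_0\norm f).
\]
The map $s\mapsto f_s$ is Lipschitz, so summation by parts and \eqref{eq:partial} show that the second sum tends to zero in probability, uniformly in $k$. Gr\"onwall's inequality then gives $\max_{k\le k_0}\norm{u_k-f_{\alpha k}}\to0$ in probability. Another summation by parts yields
\[
\alpha\sum_{k<k_0}r_{n-k}^2\to\int_0^{s_0}\ip{f_s}{\Gamma f_s}\,ds\quad\text{in probability.}
\]
By \eqref{eq:coefsum}, the remaining terms satisfy $\alpha\sum_{k\ge k_0}r_{n-k}^2\le b^2\norm{u_{k_0}}^2$, and this bound converges in probability to $b^2\norm{f_{s_0}}^2$. Since $f$ is orthogonal to $\ker\Psi$, the spectral theorem gives $f_{s_0}\to0$ as $s_0\to\infty$, which completes the proof.
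\end{proof}

\end{document}
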